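# A Constant Factor Algorithm for Maximising Any Laplacian Eigenvalue of a Weighted Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial time algorithm which, for a connected graph on $n$ vertices and any $1\le k<n$, distributes one unit of weight over the edges so that the Laplacian eigenvalue $\lambda_{k+1}$ is within an absolute constant factor of its maximum. The factor depends neither on the graph nor on $k$. The problem is not convex, and the algorithm rounds a semidefinite relaxation. Unless P = NP, there is no polynomial time approximation scheme when $k$ is part of the input. For trees the maximum is exactly the reciprocal of the $k$-means cost of the path metric, with centres allowed inside edges. For graphs without a $K_h$ minor this formula holds up to a factor $O(\log^2h)$, and this order is best possible.

**Keywords:** weighted Laplacian matrix, eigenvalue optimisation, tree, $k$-means, graph embedding

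**MSC 2020:** 05C50, 05C05, 05C85, 68W25, 90C22

## 1 Introduction

Let $G=(N,E)$ be a connected simple graph on $n\ge2$ vertices with masses $s_v>0$ on its vertices and lengths $l_{uv}>0$ on its edges. We speak of *unit data* if all masses and lengths equal 1. To edge weights $w\in\mathbb R^E_+$ belong a Laplacian and a budget,

$$L_w=\sum_{uv\in E}w_{uv}(e_u-e_v)(e_u-e_v)^T,\qquad |w|=\sum_{uv\in E}w_{uv}l_{uv}^2 .$$

With $S=\operatorname{Diag}(s)$, the eigenvalues of $S^{-1}L_w$ are denoted by

$$0=\lambda_1(w)\le\lambda_2(w)\le\dots\le\lambda_n(w).$$

For unit data and a fixed budget, Fiedler asked how large $\lambda_2$ can be [5] and how small $\lambda_n$ can be [6]. Both are semidefinite programs (SDPs). Their duals are embedding problems that reflect the separator structure of the graph [7, 8], and the first also describes the fastest mixing Markov process [21]. Both have combinatorial solutions in special cases. On a tree the optimal $\lambda_2$ is the reciprocal of the variance of the tree [5]. On bipartite graphs Helmberg, Rocha and Schwerdtfeger [10] minimise $\lambda_n$ in strongly polynomial time, with weights supported on a spanning forest.

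This leaves the eigenvalues in between. Minimising them is trivial, because all weight may be put on one edge. We therefore study

$$\Lambda_{k+1}=\max\{\lambda_{k+1}(w):\ w\ge0,\ |w|=1\},\qquad 1\le k<n. \tag{1.1}$$

For $k\ge2$ the objective is in general not concave. We compare (1.1) with two other problems. The first is the concave relaxation

$$\Sigma_k=\max\{\sigma_k(w):\ w\ge0,\ |w|=1\},\qquad \sigma_k(w)=\min_{k<p\le n}\frac{\lambda_1(w)+\dots+\lambda_p(w)}{p-k}. \tag{1.2}$$

For the second, regard each edge as a segment of length $l_{uv}$ and let $d$ be the shortest path metric. A *point* of $G$ is a vertex or an inner point of an edge. The $k$-means problem reads

$$V_k=\min\{\operatorname{cost}(Z):\ Z\text{ a set of at most }k\text{ points}\},\qquad \operatorname{cost}(Z)=\sum_{v\in N}s_v\,d(v,Z)^2. \tag{1.3}$$

The closest earlier work on maximising higher eigenvalues that we know is by Kwok, Lau and Tung [15], who constrain the weighted degrees instead of the total weight. They relax the eigenvalue to a sum of smallest eigenvalues, at the price of a factor that grows with $k$. The immediate guarantees for (1.2) are similar: $\sigma_k\le k\lambda_{k+1}$, and $\sigma_k\le2\lambda_{2k}$ if $2k\le n$. A change of index is a serious loss, since the ratio of consecutive values $\Lambda_j$ is unbounded. Kelner, Lee, Price and Teng [12] obtain upper bounds on higher eigenvalues from graph metrics and padded partitions; see [14] for recent bounds on minor-free graphs. We are not aware of an earlier guarantee for (1.1) that is independent of $k$ and keeps the index.

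Section 2 collects basic properties. Section 3 solves (1.1) for trees and Section 4 treats graphs with an excluded minor. Section 5 contains the main argument, a rounding procedure for (1.2) on arbitrary graphs. Hardness is proved in Section 6. The results are as follows.

**Theorem 1.1.** *There is an absolute constant $C$ such that for every connected graph, all positive masses and lengths, and all $1\le k<n$,*

$$\Lambda_{k+1}\le\Sigma_k\le C\,\Lambda_{k+1}.$$

*For rational data, weights $w\ge 0$ with $|w|=1$ and $\lambda_{k+1}(w)\ge\Lambda_{k+1}/C$ can be computed in polynomial time. Unless* P = NP*, problem* (1.1) *with $k$ in the input has no polynomial time approximation scheme, even for cubic graphs with unit data.*

**Theorem 1.2.** *For every connected graph $G$, all positive masses and lengths, and all $1\le k<n$ we have $\Lambda_{k+1}\ge1/V_k$.*

1. *If $G$ is a tree, then $\Lambda_{k+1}=1/V_k$. For unit data, optimal weights can be found with $O(n^5)$ arithmetic operations.*
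2. *If $G$ has no $K_h$ minor, then $\Lambda_{k+1}=O(\log^2h)/V_k$. The order $\log^2h$ cannot be improved, even for $k=1$.*

The constant $C$ given by our proof is large, and we make no attempt to optimise it.

## 2 Properties of the three problems

**Notation:** For functions on $N$ we use

$$\langle f,g\rangle=\sum_vs_vf(v)g(v),\qquad\|f\|^2=\langle f,f\rangle,\qquad q_w(f)=\sum_{uv\in E}w_{uv}(f(u)-f(v))^2 .$$

We write $s(A)$ for the mass of $A\subseteq N$, $B(v,r)=\{u\in N:d(u,v)\le r\}$ and $x_+=\max\{x,0\}$. The Euclidean inner product and norm are $x\cdot y$ and $|x|$. All constants hidden in $O(\cdot)$ are absolute.

We use three standard facts.

* If $q_w(f)\ge\lambda\|f\|^2$ on a subspace of codimension at most $k$, then $\lambda_{k+1}(w)\ge\lambda$.
* If $\Pi$ projects orthogonally onto the first $k$ eigenfunctions, then $q_w(f)\ge\lambda_{k+1}(w)\|f-\Pi f\|^2$.
* (Ky Fan) The sum $\lambda_1(w)+\dots+\lambda_m(w)$ is the minimum of $\sum_iq_w(f_i)$ over orthonormal $f_1,\dots,f_m$.

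**Lemma 2.1.** *Let $f_1,\dots,f_m$ have disjoint supports and let $|f_i(u)-f_i(v)|\le b_{uv}$ for all $i$ and all $uv\in E$. Then $\sum_iq_w(f_i)\le2\sum_{uv}w_{uv}b_{uv}^2$. In particular, the sum is at most $2|w|$ if all $f_i$ are 1-Lipschitz.*

*Proof.* Each edge meets at most two supports. □

Centres are turned into weights by the canonical path method, cf. [3].

**Proposition 2.2.** *Let $Z$ be a nonempty set of at most $k$ points and let $P_v$ be a shortest path from $v$ to $Z$. The weights*

$$w^Z_e=\frac1{l_e^2}\sum_{v\in N}s_v\,d(v,Z)\operatorname{length}(P_v\cap e) \tag{2.1}$$

*satisfy $|w^Z|=\operatorname{cost}(Z)$ and $\lambda_{k+1}(w^Z)\ge1$. Hence $\Lambda_{k+1}\ge1/V_k$.*

*Proof.* The formula for $|w^Z|$ follows by exchanging the sums. Extend functions linearly along the edges. Those that vanish on $Z$ form a subspace of codimension at most $k$. For such $f$, Cauchy–Schwarz gives $f(v)^2\le d(v,Z)\int_{P_v}|f'|^2$. Multiplying by $s_v$ and summing yields $\|f\|^2\le q_{w^Z}(f)$. □

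The relaxation (1.2) arises from the usual replacement of rank $k$ projections by their convex hull, cf. [19].

**Proposition 2.3.** *The function $\sigma_k$ is concave and positively homogeneous, and $\sigma_k\ge\lambda_{k+1}$. Thus $\Sigma_k\ge\Lambda_{k+1}$. Moreover, $1/\Sigma_k$ is the value of the SDP*

$$\text{minimise }|w|\quad\text{s.t.}\quad L_w+Y\succeq S,\quad\operatorname{tr}(S^{-1}Y)\le k,\quad Y\succeq0,\quad w\ge0. \tag{2.2}$$

*Proof.* Concavity follows from Ky Fan's principle. Each numerator in (1.2) has $p-k$ terms that are at least $\lambda_{k+1}$. Finally, $\sigma_k(w)\ge1$ is equivalent to $\sum_j(1-\lambda_j(w))_+\le k$, and this sum is the least value of $\operatorname{tr}(S^{-1}Y)$ subject to the two semidefinite constraints. □

**Remark.** An optimal solution of (1.2) may be poor for (1.1). On $K_{k+1}$ with unit data every feasible $w$ has $\sigma_k(w)=2$. Uniform weights give $\lambda_{k+1}=2/k$, whereas a single edge gives $2$. So the rounding has to change the weights.

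## 3 Trees

On a tree, the weights in turn determine centres. We find them by counting sign changes, as in Fiedler's study of acyclic matrices [4].

**Proposition 3.1.** *If $G$ is a tree, then $\Lambda_{k+1}=1/V_k$.*

*Proof.* By Proposition 2.2 and continuity, it suffices to prove $\lambda V_k\le1$ for strictly positive $w$ with $|w|=1$ and all but finitely many $\lambda\in(0,\lambda_{k+1}(w))$.

Fix a vertex $r$ and put $\varphi=(L_w-\lambda S)^{-1}e_r$. The entries of $\varphi$ are rational functions of $\lambda$. They are positive for $\lambda<0$, where $L_w-\lambda S$ is an irreducible nonsingular M-matrix. So we may assume that $\varphi$ is defined and has no zero entry. For $f=\varphi g$, multiplied entrywise,

$$f^T(L_w-\lambda S)f=\varphi_rg_r^2+\sum_{uv\in E}w_{uv}\varphi_u\varphi_v(g_u-g_v)^2 .$$

On a tree the $n$ linear forms $g_r$ and $g_u-g_v$ are independent. By Sylvester's law, the number of negative coefficients equals the number of eigenvalues below $\lambda$. It therefore lies between 1 and $k$.

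Let $Z$ consist of the zeros of the linear extension of $\varphi$, together with $r$ if $\varphi_r<0$. Then $1\le|Z|\le k$. Put $h_v=d(v,Z)$. Multiply row $v$ of $L_w\varphi=\lambda S\varphi+e_r$ by $h_v^2/\varphi_v$ and sum:

$$\lambda\operatorname{cost}(Z)+\frac{h_r^2}{\varphi_r}=\sum_{uv\in E}w_{uv}\,(\varphi_u-\varphi_v)\Big(\frac{h_u^2}{\varphi_u}-\frac{h_v^2}{\varphi_v}\Big).$$

The second term on the left is nonnegative by the choice of $Z$. If $\varphi_u\varphi_v>0$, the coefficient of $w_{uv}$ equals

$$(h_u-h_v)^2-\varphi_u\varphi_v\Big(\frac{h_u}{\varphi_u}-\frac{h_v}{\varphi_v}\Big)^2\le l_{uv}^2 .$$

Otherwise let $t=\varphi_u/(\varphi_u-\varphi_v)\in(0,1)$. The zero on this edge gives $h_u\le tl_{uv}$ and $h_v\le(1-t)l_{uv}$, so the coefficient is $h_u^2/t+h_v^2/(1-t)\le l_{uv}^2$. Hence $\lambda\operatorname{cost}(Z)\le|w|=1$. □

**Proposition 3.2.** *For a tree with unit data, $\Lambda_{k+1}$ is rational and optimal weights can be found with $O(n^5)$ arithmetic operations.*

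*Proof.* Let $\mathcal Z$ be the set of points at position $a/b$ on some edge, for integers $0\le a\le b\le n$, $b\geq 1$. Then $|\mathcal Z|=O(n^3)$. We claim that $V_k$ is the minimum of $\sum_vd(v,z(v))^2$ over labellings $z:N\to\mathcal Z$ that change along at most $k-1$ edges.

Such a labelling uses at most $k$ points, so its value is at least $V_k$. Conversely, order an optimal set $Z$ and label each vertex by its first nearest centre. All vertices between $v$ and its centre get the same label, so the label classes are subtrees. Now move each centre to a best position for its class. Along an edge, the cost of a class of size $b$ is $bt^2-2at+\text{const}$ with $a\in\mathbb Z$. Hence a best position lies in $\mathcal Z$, and the claim follows.

Root the tree. Let $D(v,j,z)$ be the least cost of labelling the subtree at $v$ with $z(v)=z$ and at most $j$ changes. A child $u$ that is allotted $i$ changes, counting its edge to $v$, contributes

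$$\min\Big\{D(u,i,z),\ \min_{z'}D(u,i-1,z')\Big\},$$

where $D(u,-1,\cdot)=\infty$. Merging the tables of two parts costs the product of their sizes. This gives $O(n^2)$ operations in total for each $z$. The optimal weights are $w^Z/\operatorname{cost}(Z)$ from (2.1). □

## 4 Graphs with an excluded minor

**Definition 4.1.** *A number $\beta\ge1$ is a* padding constant *of $(N,d)$ if for every $\Delta>0$ there is a random partition of $N$ into sets of $d$-diameter at most $\Delta$ such that each ball $B(v,\Delta/\beta)$ lies inside one part with probability at least $1/2$.*

Bounded padding constants for minor-free graphs go back to Klein, Plotkin and Rao [13]. Conroy and Filtser [2] proved that the shortest path metric of a graph without a $K_h$ minor, with arbitrary edge lengths, has a padding constant $O(\log h)$.

We choose centres with radii and a greedy rule of the kind introduced by Mettu and Plaxton [18]. As in Jain and Vazirani [11], we then combine a set that is too large with one that is small enough. For $\theta>0$ let

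$$r_v(\theta)=\min\{r>0:\ r^2s(B(v,r))\ge\theta\}.$$

Then $r_v(4\theta)\le2r_v(\theta)$. Scan the vertices by nondecreasing $r_v(\theta)$, and accept $v$ if its distance to every previously accepted vertex exceeds $6r_v(\theta)$. Call the accepted set $Y(\theta)$. It has $n$ elements for small $\theta$ and one element for large $\theta$.

**Algorithm 4.2.**
**Input:** *$G$, $s$, $l$ and $1\le k<n$.*
**Output:** *A set $Z'$ of $k$ vertices.*
**Initialisation:** *Find a power $\theta$ of 4 with $m:=|Y(\theta)|>k\ge|Y(4\theta)|$. Write $r_v=r_v(\theta)$.*

1. *For $y\in Y(\theta)$ let $f_y=(2r_y-d(\cdot,y))_+$. Let $\Omega_y$ be its support and $\nu_y$ the probability measure $\nu_y(v)=s_vf_y(v)^2/\|f_y\|^2$.*
2. *Among the balls with centre in $\Omega_y$ and $\nu_y$-measure above $1/2$, choose one of least radius. Call its centre $z_y$, and put $Z=\{z_y:y\in Y(\theta)\}$.*
3. *For every vertex of $Y(4\theta)$ select a nearest vertex of $Z$. Extend the selection to a set $Z'\subseteq Z$ of size $k$.*

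**return** $Z'$.

**Proposition 4.3.** *If $\beta$ is a padding constant, then $\Lambda_{k+1}\operatorname{cost}(Z')=O(\beta^2)$.*

*Proof.* Distinct sets $\Omega_y,\Omega_{y'}$ have distance more than $2\max\{r_y,r_{y'}\}$, so $|Z|=m$. Also $\|f_y\|^2\ge\theta$. Every $v$ has some $y\in Y(\theta)$ with $r_y\le r_v$ and $d(v,y)\le6r_v$, whence

$$d(v,Z)\le8r_v. \tag{4.1}$$

A set $T$ with $\nu_y(T)>1/2$ meets the ball chosen in step 2, and that ball has radius at most $\operatorname{diam}T$. Thus

$$\operatorname{diam}T<d(T,z_y)\quad\Rightarrow\quad\nu_y(T)\le\tfrac12. \tag{4.2}$$

*The cost of $Z'$.* For $z\in Z$ we have $d(z,Z')\le2d(z,Y(4\theta))\le24r_z$. If $z\in Z\setminus Z'$ is a nearest centre of $v$, then $d(v,Z')\le25\max\{d(v,z),r_z\}$. The vertices with $d(v,z)<r_z$ have mass at most $\theta/r_z^2$. Therefore

$$\operatorname{cost}(Z')\le625\big(\operatorname{cost}(Z)+(m-k)\theta\big). \tag{4.3}$$

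*Test functions away from $Z$.* We use a Whitney type decomposition, cf. [16]. For $j\in\mathbb Z$ let $N_j=\{v:2^j\le d(v,Z)<2^{j+1}\}$ and $\Delta_j=2^j/10$. Keep only the even $j$ or only the odd $j$, whichever carry at least half of $\operatorname{cost}(Z)$.

For each such $j$ fix a partition of diameter at most $\Delta_j$ in which at least half of the mass of $N_j$ has its $\Delta_j/\beta$-ball inside one part. Call the parts that meet $N_j$ *cells*. For a cell $T$ put

$$h_T=\min\{\Delta_j/\beta,\ d(\cdot,N\setminus T)\}.$$

On $T$ the distance to $Z$ lies between $0.9\cdot2^j$ and $2.1\cdot2^j$. Hence all cells are disjoint and satisfy the premise of (4.2) for every $y$. For $v\in T\cap N_j$, (4.1) gives $\Delta_j<r_v$, so

$$\|h_T\|^2\le\Delta_j^2\,s(B(v,\Delta_j))<\theta .$$

By the choice of the partitions, $\sum_T\|h_T\|^2\ge\operatorname{cost}(Z)/(1600\beta^2)$.

If $T$ meets $\Omega_y$, then $0.9\cdot2^j<4r_y$. Thus $\operatorname{diam}T<r_y$, and $T$ meets no other $\Omega_{y'}$. By (4.2), the cells meeting $\Omega_y$ can be divided into two groups of $\nu_y$-measure at most $3/4$ each. For every $y$ discard the group with the smaller sum of $\|h_T\|^2$. The remaining family $\mathcal T$ and its union $W$ satisfy

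$$\sum_{T\in\mathcal T}\|h_T\|^2\ge\frac{\operatorname{cost}(Z)}{3200\beta^2},\qquad\nu_y(W)\le\tfrac34\quad(y\in Y(\theta)).$$

*The eigenvalue bound.* Let $\mathcal G$ consist of all $f_y$ and all $h_T$ with $T\in\mathcal T$. For $f$ in the span of the former and $h$ in the span of the latter,

$$|\langle f,h\rangle|\le\|f1_W\|\,\|h\|\le\tfrac{\sqrt3}2\|f\|\,\|h\|,\qquad\text{so}\qquad\|f+h\|^2\ge\tfrac18\big(\|f\|^2+\|h\|^2\big).$$

Thus the Gram matrix of $\mathcal G$ dominates $1/8$ times its diagonal. The $k$ largest diagonal entries belong to functions $f_y$.

Let $|w|=1$ and let $\Pi$ project onto the first $k$ eigenfunctions. Then $\sum_{g\in\mathcal G}\|g-\Pi g\|^2$ is at least the sum of all but the $k$ largest eigenvalues of the Gram matrix. Applying Lemma 2.1 to both families gives

$$4\ge\sum_{g\in\mathcal G}q_w(g)\ge\frac{\lambda_{k+1}(w)}8\Big((m-k)\theta+\frac{\operatorname{cost}(Z)}{3200\beta^2}\Big).$$

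Together with (4.3) this proves the claim. □

*Proof of Theorem 1.2.* Since $V_k\le\operatorname{cost}(Z')$, only sharpness remains. Take a cubic expander with unit data. Uniform weights show $\Lambda_2\ge c/n$, and the growth of balls shows $V_1\ge cn\log^2n$, for an absolute $c>0$. The graph has no $K_{n+1}$ minor. □

The paths in (2.1) can be taken from one shortest path forest. This yields a counterpart of [10, Coro. 4.3].

**Corollary 4.4.** *If $G$ has no $K_h$ minor, Algorithm 4.2 and* (2.1) *give weights supported on a spanning forest that solve* (1.1) *within a factor $O(\log^2h)$. For rational data this takes polynomial time.*

## 5 General graphs

The expander example shows that the $k$-means cost cannot give a constant factor in general. We now start from the relaxation and repair it locally.

Fix $w$ with $\sigma_k(w)\ge1$ and write $q=q_w$ and $\lambda_i=\lambda_i(w)$. We construct $w'\ge0$ with

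$$|w'|=O(|w|)\qquad\text{and}\qquad\lambda_{k+1}(w+w')\ge c \tag{5.1}$$

for an absolute $c>0$. Let $p$ be the number of eigenvalues below $1/2$. If $p\le k$, take $w'=0$. So assume $p>k$. By (1.2),

$$\tau:=\lambda_1+\dots+\lambda_p\ge p-k\ge1. \tag{5.2}$$

It suffices to bring $\tau$ of these $p$ eigenvalues up to constant size. As $\tau$ may be much smaller than $p$, all errors must be of order $\tau$. Losing a small fraction of $p$ would be too much.

Let $U$ be a $p$-dimensional space of functions, with orthonormal basis $\phi_1,\dots,\phi_p$ and orthogonal projection $\Pi$, such that

$$\|f-\Pi f\|^2\le3q(f)\ \text{ for all }f,\qquad\sum_iq(\phi_i)\le2\tau. \tag{5.3}$$

The span of the first $p$ eigenfunctions qualifies. The slack will allow a rational choice.

We first show that, up to $O(\tau)$ dimensions, $U$ is described by indicator functions of disjoint sets. Localising in the spectral embedding is a technique of Lee, Oveis Gharan and Trevisan [17]; see also [20]. To obtain an error that is linear in $\tau$ and independent of $p$, we apply (5.3) to a nonlinear image of that embedding.

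**Lemma 5.1.** *There are $m\ge p-O(\tau)$ nonempty sets $A_1,\dots,A_m\subseteq N$, of masses $M_i=s(A_i)$, and functions $\psi_i:N\to[0,1]$ with disjoint supports such that*

1. *$\psi_i=1$ on $A_i$, and $\sum_iq(\psi_i)/M_i\le500\tau$,*
2. *$\chi_i=1_{A_i}/\sqrt{M_i}$ satisfies $\|\chi_i-\Pi\chi_i\|\le1/9$.*

*Proof.* Put $F_v=(\phi_1(v),\dots,\phi_p(v))$. By (5.3), $U$ contains the constants, so $F_v\ne0$. Define

$$\kappa_{uv}=\frac{2F_u\cdot F_v}{|F_u|^2+|F_v|^2}=1-\frac{|F_u-F_v|^2}{|F_u|^2+|F_v|^2},\qquad X_{uv}=(F_u\cdot F_v)\,\kappa_{uv}.$$

The matrix $X$ is positive semidefinite, because

$$X_{uv}=2(F_u\cdot F_v)^2\int_0^\infty e^{-t|F_u|^2}e^{-t|F_v|^2}\,dt .$$

Write $X=\sum_hhh^T$ for finitely many functions $h$. Then

$$\sum_h(h(u)-h(v))^2=(|F_u|^2+|F_v|^2)(1-\kappa_{uv}^2)\le2|F_u-F_v|^2,$$

so $\sum_hq(h)\le4\tau$. Furthermore,

$$\sum_h\|h\|^2=p=\sum_{u,v}s_us_v(F_u\cdot F_v)^2,\qquad\sum_h\|\Pi h\|^2=\sum_{u,v}s_us_v(F_u\cdot F_v)^2\kappa_{uv}.$$

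For $u\in N$ the function $f_u(v)=F_u\cdot F_v/|F_u|$ is a unit vector of $U$. Put

$$\mu(u)=s_u|F_u|^2,\qquad\delta(u)=\sum_vs_vf_u(v)^2(1-\kappa_{uv}).$$

Summing (5.3) over all $h$ gives

$$\sum_u\mu(u)\delta(u)\le12\tau,\qquad\text{while}\quad\mu(N)=p. \tag{5.4}$$

Let $t_u(v)=|F_v-F_u|/|F_u|$. With $t=t_u(v)$ we have

$$1-\kappa_{uv}\ge\frac{t^2}{1+(1+t)^2}\ge\tfrac14\min\{t,\tfrac12\}^2. \tag{5.5}$$

If $t\le1/2$, then $f_u(v)\ge|F_u|/2$, and (5.5) yields

$$|F_v-F_u|^2\le16f_u(v)^2(1-\kappa_{uv}). \tag{5.6}$$

*Choice of the sets.* Call $u$ *good* if $\delta(u)\le1/40000$. By (5.4) the other vertices have $\mu$-measure $O(\tau)$. As long as there is an unmarked good vertex, choose one with least $\delta$ and call it $u_i$. Let $D_i$ be the set of unmarked good $v$ with $t_{u_i}(v)\le1/2$, and mark these. Let $m$ be the number of rounds.

For $v\in D_i$ we have $|F_v|^2\le f_{u_i}(v)^2+|F_v-F_{u_i}|^2$. So (5.6) gives $\mu(D_i)\le1+16\delta(u_i)$. It follows that

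$$\mu(D_i)\le1+16\sum_{v\in D_i}\mu(v)\delta(v).$$

Indeed, this is trivial if $\mu(D_i)\le1$, and otherwise the sum is at least $\delta(u_i)$. The $D_i$ partition the good vertices, so (5.4) gives $m\ge p-O(\tau)$.

Write $a_i=|F_{u_i}|$ and set

$$A_i=\{v:t_{u_i}(v)\le\tfrac1{10}\},\qquad\psi_i=\min\{1,(2-10t_{u_i})_+\}.$$

For $i<j$ the distance $|F_{u_i}-F_{u_j}|$ exceeds $a_i/2$ and is at least $a_j-a_i$. It therefore exceeds $(a_i+a_j)/5$, and the $\psi_i$ have disjoint supports.

*The two estimates.* Use (5.6) on $A_i$ and (5.5) outside $A_i$ to get

$$\|f_{u_i}-a_i1_{A_i}\|^2\le400\,\delta(u_i)\le\tfrac1{100}.$$

Thus $a_i\sqrt{M_i}\ge9/10$, and 2 follows because $f_{u_i}\in U$. The function $a_i\psi_i$ changes by at most $10|F_u-F_v|$ along an edge $uv$. Lemma 2.1 and (5.3) give $\sum_ia_i^2q(\psi_i)\le400\tau$, which proves 1. □

We call the $A_i$ *clusters*. The algorithm matches mass between nearby clusters and adds weight along some of the matched paths.

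**Algorithm 5.2.**
**Input:** *The weights $w$ and the clusters of Lemma 5.1, numbered so that $M_1\le\dots\le M_m$.*
**Output:** *Weights $w'$ satisfying* (5.1).
**Initialisation:** *Choose $\theta$ with $16|w|/\tau\le\theta\le32|w|/\tau$ and an integer $K$ with $256\tau\le K\le258\tau$. Put $\rho_i=\sqrt{\theta/M_i}$. Set $x_{uv}=x_{vu}=0$ for all pairs of vertices.*

*The* load *of a vertex $v$ is $\sum_ux_{uv}$ and its capacity is $s_v$. The load of $A_i$ is the sum of the loads of its vertices and its capacity is $M_i/2$. A vertex or cluster is* full *if its load equals its capacity.*

1. **for** *all $i<j$ in lexicographic order and all $u\in A_i$, $v\in A_j$ with $d(u,v)\le\rho_i+3\rho_j$* **do:** *increase $x_{uv}$ as far as the capacities of $u,v,A_i,A_j$ allow.*
2. *Let $\Gamma_j$ be the set of pairs $(v,u)$ with $x_{uv}>0$, $v\in A_j$ and $u$ in a cluster of mass at least $M_j/16$. Call $A_j$* free *if it is not full,* movable *if it is full and $\sum_{\Gamma_j}x_{uv}\ge M_j/4$, and* split *otherwise.*
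3. **if** *there are fewer than $K$ movable clusters* **then return** $w'=0$.
4. *Let $J$ be the index set of $K$ movable clusters. Let $w^{uv}$ have the value $d(u,v)/l_e$ on the edges $e$ of a shortest $u$–$v$ path and the value $0$ elsewhere.*

**return** $w'=\sum_{j\in J}\sum_{(v,u)\in\Gamma_j}x_{uv}w^{uv}$.

Once a pair $u,v$ has been treated in step 1, one of $u,v,A_i,A_j$ is full and stays full. The correctness proof uses one lemma for each type of cluster.

**Lemma 5.3.** *If there are $m_0$ free clusters, then $\lambda_1+\dots+\lambda_{m_0}\le\tau/4$.*

*Proof.* For a free cluster let $A_i^0$ be the set of its vertices that are not full. Then $s(A_i^0)\ge M_i/2$. For two free clusters, no pair in $A_i^0\times A_j^0$ was treated in step 1, so $d(A_i^0,A_j^0)>\rho_i+\rho_j$.

The 1-Lipschitz functions $h_i=(\rho_i-d(\cdot,A_i^0))_+$ therefore have disjoint supports, and $\|h_i\|^2\ge\theta/2$. By Lemma 2.1,

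$$\sum_i q(h_i)/\|h_i\|^2\le4|w|/\theta\le\tau/4 .$$

Ky Fan's principle finishes the proof. □

**Lemma 5.4.** *The number of split clusters is $O(\tau)$.*

*Proof.* Let $A_j$ be split. For each $i$ with $M_i<M_j/16$, let $T_i$ be the set of $v\in A_j$ with $x_{uv}>0$ for some $u\in A_i$. We claim that $d(T_i,T_{i'})>2\rho_j$ for any two such indices $i<i'$.

Suppose that $x_{uv}>0$ and $x_{u'v'}>0$, where $u\in A_i$, $u'\in A_{i'}$, $v,v'\in A_j$ and $d(v,v')\le2\rho_j$. Since $\rho_{i'}>4\rho_j$,

$$d(u,u')\le(\rho_i+3\rho_j)+2\rho_j+(\rho_{i'}+3\rho_j)\le\rho_i+3\rho_{i'}.$$

So the pair $u,u'$ was treated. As $i<i'<j$, this happened before $u,v$ and $u',v'$ were treated. Afterwards one of $u,u',A_i,A_{i'}$ was full, and $x_{uv}$ or $x_{u'v'}$ remained zero. This contradiction proves the claim.

Each of these clusters $A_i$ contributes at most $\min\{s(T_i),M_j/32\}$ to the load of $A_j$. Together they contribute more than $M_j/4$. By grouping the $T_i$ we obtain two subsets of $A_j$, each of mass at least $M_j/16$, at distance more than $2\rho_j$. For each of these two sets $P$ form the function

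$$\xi=\min\{\psi_j,\ (1-d(\cdot,P)/\rho_j)_+\}.$$

It satisfies $\|\xi\|^2\ge M_j/16$, and along every edge

$$(\xi(u)-\xi(v))^2\le(\psi_j(u)-\psi_j(v))^2+l_{uv}^2/\rho_j^2 .$$

Let $m_1$ be the number of split clusters. Take these two functions for each split cluster and $\psi_j$ for each other cluster, and normalise them. This gives $m+m_1$ unit vectors $f$ with disjoint supports. Each edge meets at most two supports, so

$$\sum_fq(f)\le32\sum_j\frac{q(\psi_j)}{M_j}+\frac{32|w|}\theta=O(\tau).$$

By (5.3),

$$m+m_1=\sum_f\|\Pi f\|^2+\sum_f\|f-\Pi f\|^2\le p+O(\tau).$$

Since $m\ge p-O(\tau)$, we get $m_1=O(\tau)$. □

**Lemma 5.5.** *If the algorithm reaches step 4, then $|w'|=O(|w|)$ and $\lambda_{k+1}(w+w')\ge1/1539$.*

*Proof.* We have $|w^{uv}|=d(u,v)^2$, and $(f(u)-f(v))^2\le q_{w^{uv}}(f)$ by Cauchy–Schwarz. Pairs in $\Gamma_j$ have distance at most $7\rho_j$. Hence

$$|w'|\le\sum_{j\in J}\frac{M_j}2\cdot49\rho_j^2\le25K\theta=O(|w|).$$

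For $j\in J$ define the function $g_j$ by

$$\langle g_j,f\rangle=\frac1{\sqrt{M_j}}\sum_{(v,u)\in\Gamma_j}x_{uv}\,(f(v)-f(u)).$$

The load of $A_j$ is $M_j/2$, so

$$\langle g_j,f\rangle^2\le\tfrac12\sum_{\Gamma_j}x_{uv}(f(v)-f(u))^2\le\sum_{\Gamma_j}x_{uv}\big(f(v)^2+f(u)^2\big).$$

No vertex load exceeds the mass of the vertex, and each unordered pair occurs in at most two sets $\Gamma_j$. Therefore

$$\|g_j\|\le1,\qquad\sum_{j\in J}\langle g_j,f\rangle^2\le2\|f\|^2,\qquad\sum_{j\in J}\langle g_j,f\rangle^2\le q_{w'}(f). \tag{5.7}$$

Since $A_j$ is movable, $\langle g_j,\chi_j\rangle\ge1/4$. By Lemma 5.1,

$$\|\Pi g_j\|\ge\langle g_j,\Pi\chi_j\rangle\ge\tfrac14-\tfrac19>\tfrac18 .$$

On $U$, the quadratic form $\sum_{j\in J}\langle g_j,\cdot\rangle^2$ thus has rank at most $K$, eigenvalues at most 2 and trace at least $K/64$. Let $U'$ be the span of its eigenvectors with eigenvalue at least $1/128$. Then $2\dim U'+K/128\ge K/64$, so by (5.2)

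$$\dim U'\ge K/256\ge\tau\ge p-k .$$

The functions $f$ with $\Pi f\in U'$ therefore form a subspace of codimension at most $k$. For these, (5.7) gives

$$\|\Pi f\|^2\le128\sum_{j\in J}\langle g_j,\Pi f\rangle^2\le256\,q_{w'}(f)+512\,\|f-\Pi f\|^2 .$$

With (5.3) we obtain $\|f\|^2\le256\,q_{w'}(f)+1539\,q(f)\le1539\,q_{w+w'}(f)$. □

*Proof of correctness of Algorithm 5.2.* By Lemma 5.5 we may assume that there are fewer than $K$ movable clusters. Lemmas 5.1 and 5.4 then show that the number of free clusters is $m_0\ge p-C_0\tau$ for an absolute constant $C_0$.

By Lemma 5.3 we have $m_0<p$, and the eigenvalues $\lambda_{m_0+1},\dots,\lambda_p$ sum to at least $3\tau/4$. There are at most $C_0\tau$ of them, so those below $1/(4C_0)$ contribute at most $\tau/4$. The others contribute at least $\tau/2$, and each of them is below $1/2$.

Hence at least $\tau\ge p-k$ of the first $p$ eigenvalues are at least $1/(4C_0)$. This means $\lambda_{k+1}(w)\ge1/(4C_0)$, and (5.1) holds with $w'=0$. □

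**Proposition 5.6.** *We have $\Sigma_k=O(\Lambda_{k+1})$. For rational data, a feasible solution of* (1.1) *whose value is at least an absolute positive constant times $\Sigma_k$ can be computed in polynomial time.*

*Proof.* Scale an optimal solution of (1.2) so that $\sigma_k(w)=1$ and $|w|=1/\Sigma_k$. Normalising $w+w'$ and using (5.1) proves the first claim.

For the second, note that $\Sigma_k\ge1/V_k$ is at least exponentially small in a polynomial of the input size. Hence the ellipsoid method [9] maximises the concave function $\sigma_k$ over the simplex $|w|=1$ within a factor 2 in polynomial time. Rescaling gives a rational $w$ with $\sigma_k(w)\ge1$ and $|w|\le4/\Sigma_k$. The number $p$ is read off from the inertia of $L_w-S/2$.

For $U$ take a rational subspace that contains $\ker L_w$ and whose projection is within $\varepsilon$, in operator norm, of the projection onto the first $p$ eigenfunctions. If $\lambda^+$ is the least positive eigenvalue, then

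$$\|f-\Pi f\|\le\big(\sqrt2+\varepsilon/\sqrt{\lambda^+}\big)\sqrt{q(f)},\qquad\sum_iq(\phi_i)\le\tau+\varepsilon n\lambda_n .$$

By root separation for the characteristic polynomial, polynomially many digits suffice to find such a $U$ satisfying (5.3). They also suffice to choose $K$ and a rational $\theta$.

The products $F_u\cdot F_v$ are now rational, so the clusters are found exactly. The distance tests in Algorithm 5.2 are decided by squaring, and all $x_{uv}$ are integer combinations of the numbers $s_v/2$. □

## 6 Hardness

In this section the data are unit. We use the following results of Cerioli et al. [1]. Partitioning the vertex set into the least number of cliques is NP-hard for planar cubic graphs. For cubic graphs it is MAX SNP-hard, and so has no polynomial time approximation scheme unless P = NP. The optimum is additive over components, so the graphs may be assumed connected.

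**Lemma 6.1.** *Suppose that the rows of $L_w^2-L_w$ belonging to $v$ and its neighbours vanish. Then the component of $v$ in the support of $w$ is a clique $H$, and its edges have weight $1/|H|$.*

*Proof.* If $u\ne x$, $w_{ux}=0$ and $w_{uy}w_{yx}>0$ for some $y$, then $(L_w^2-L_w)_{ux}>0$. Apply this to $u=v$ and then to the neighbours of $v$ to see that $H$ is a clique. On $H$ the Laplacian is a projection whose kernel consists of the constants. So its off-diagonal entries are $-1/|H|$. □

**Proposition 6.2.** *We have $\Lambda_{k+1}\le2/(n-k)$, with equality if and only if $N$ can be partitioned into $k$ cliques. Hence* (1.1) *is NP-hard for planar cubic graphs when $k$ is part of the input.*

*Proof.* The trace of $L_w$ is $2|w|$. This gives the bound, with equality if and only if some Laplacian $L_w$ is a projection of rank $n-k$. By Lemma 6.1 the support of such a $w$ consists of $k$ cliques. Conversely, weights $1/|H|$ on the cliques $H$ of a partition give such a projection. □

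**Proposition 6.3.** *For every $\gamma>0$ there is $\varepsilon>0$ with the following property. If $G$ is cubic and $\Lambda_{k+1}\ge2/((1+\varepsilon)(n-k))$, then $N$ can be partitioned into at most $k+\gamma n$ cliques.*

*Proof.* Scale optimal weights so that $\lambda_{k+1}=1$, and let $Q$ project onto the last $n-k$ eigenvectors. Then $D=L_w-Q\succeq0$ and $\operatorname{tr}D\le\varepsilon n$.

Write $Q=Q_0+Q_1$, where $Q_0$ keeps the entries on the diagonal and on the edges. The operator norms of $Q_0$ and $Q_1$ are at most 4 and 5. Since $\operatorname{tr}(Q_1L_w)=0$,

$$\|Q_1\|_F^2=\operatorname{tr}(Q_1Q)=-\operatorname{tr}(Q_1D)\le5\varepsilon n .$$

From $Q_0^2-Q_0=Q_1-QQ_1-Q_1Q_0$ we get $\|Q_0^2-Q_0\|_F^2\le180\varepsilon n$.

Call $v$ *safe* if, for every $u$ within distance 3 of $v$, both $D_{uu}$ and the squared norm of row $u$ of $Q_0^2-Q_0$ are at most $\sqrt\varepsilon$. All but $O(\sqrt\varepsilon\,n)$ vertices are safe. Within distance 3 of a safe $v$, the entries of $L_w$ and $Q_0$ differ by at most $\sqrt\varepsilon$. So the weights there lie in $[0,2]$, and the rows considered in Lemma 6.1 have entries $O(\varepsilon^{1/4})$.

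These entries are polynomials in the weights of the edges with an end within distance 2 of $v$. Only finitely many such systems of polynomials occur in cubic graphs. Fix $0<\eta<\min\{1/8,\gamma/6\}$. By compactness, for small enough $\varepsilon$ these weights are within $\eta$ of a nonnegative common zero.

By Lemma 6.1, the component of a safe $v$ in the graph of edges with weight above $1/8$ is then a clique $H_v$, and

$$1/|H_v|\le1-(L_w)_{vv}+3\eta\le1-Q_{vv}+3\eta .$$

Take these cliques, and all remaining vertices as singletons. The number of parts is the sum over all vertices of the reciprocal size of their part. As $Q_{vv}\le1$ and $\operatorname{tr}Q=n-k$, it is at most $k+3\eta n+O(\sqrt\varepsilon\,n)$. For small $\varepsilon$ this is at most $k+\gamma n$. □

*Proof of Theorem 1.1.* The inequalities and the algorithm are Propositions 2.3 and 5.6. Suppose there is an approximation scheme. Let $G$ be connected and cubic with clique partition number $k^*$, so $k^*\ge n/4$. Run the scheme with ratio $1+\varepsilon$ for all $k$, and take the least $k$ for which it attains $2/((1+\varepsilon)(n-k))$. Propositions 6.2 and 6.3 give $k\le k^*\le k+4\gamma k^*$. So $k^*$ can be approximated arbitrarily well in polynomial time, and P = NP by [1]. □

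## 7 Conclusion

Like the problems for $\lambda_2$ and $\lambda_n$, Theorem 1.1 has an interpretation by embeddings. Call $F:N\to\mathbb R^n$ *feasible* if $|F(u)-F(v)|\le l_{uv}$ on all edges. For a $k$-dimensional space $U$ of functions put

$$\operatorname{err}(F,U)=\sum_f\|f-\Pi_Uf\|^2,$$

where $f$ runs over the coordinates of $F$. For a given $F$, the best $U$ is found by principal component analysis. In terms of the worst case, only a constant factor is lost by fixing $U$ before $F$ is known.

**Corollary 7.1.** *For every connected graph with positive masses and lengths and every $1\le k<n$,*

$$\inf_{\dim U=k}\ \sup_{F\text{ feasible}}\operatorname{err}(F,U)\ \le\ C\sup_{F\text{ feasible}}\ \min_{\dim U=k}\operatorname{err}(F,U).$$

*Proof.* Let $w$ be optimal in (1.1) and let $U$ be spanned by its first $k$ eigenfunctions. For every feasible $F$,

$$\operatorname{err}(F,U)\le\frac{\sum_fq_w(f)}{\Lambda_{k+1}}\le\frac1{\Lambda_{k+1}}\le\frac C{\Sigma_k}.$$

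The dual of (2.2) maximises $\operatorname{tr}(SX)-k\vartheta$ over Gram matrices $X$ of feasible embeddings with $X\preceq\vartheta S^{-1}$. It is strictly feasible, so its value is $1/\Sigma_k$. An embedding with such a Gram matrix has $\operatorname{err}(F,U)\ge\operatorname{tr}(SX)-k\vartheta$ for every $U$. □

By taking complete graphs, the corollary applies to every finite metric space with positive masses.

We do not know the best value of $C$. We also do not know whether the formula for trees can be evaluated exactly in strongly polynomial time for arbitrary masses and lengths. Finally, Algorithm 5.2 concentrates weight on a few paths and so relies on having a single budget. It does not cover the degree constraints of [15].
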